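# A Banach Space with a Bounded Nonexpansive Retract of Nonempty Interior Is Hilbertian or Contains $c_0$ in Its Bidual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for accretive variational inequalities usually assume that the constraint set is a sunny nonexpansive retract of the space. We prove that if a real Banach space $X$ has a bounded nonexpansive retract with nonempty interior, then either $X$ is isomorphic to a Hilbert space or $X^{**}$ contains $c_0$. No convexity or smoothness is required of the norm or of the retract. In particular, such an $X$ is isomorphic to a Hilbert space whenever it is reflexive or has finite cotype. Consequently, in a smooth reflexive space not isomorphic to a Hilbert space, every bounded closed convex set with nonempty interior carries an unsolvable variational inequality whose operator has the form $x\mapsto x-u$.

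## 1. Introduction

Throughout, $X$ is a real Banach space with closed unit ball $B_X$ and normalized duality mapping $J$. We call $X$ *Hilbertian* if it is isomorphic to a Hilbert space. A set $C\subset X$ is a *nonexpansive retract* if some nonexpansive mapping $\Pi_C:X\to C$ fixes every point of $C$.

For a smooth space $X$, a closed convex set $C$, and an accretive mapping $A:C\to X$, Aoyama et al. [2] studied the problem of finding $x^*\in C$ with
$$\langle Ax^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C.\tag{1}$$
Cai and Bu [3] studied the general system of finding $x^*,y^*\in C$ with
$$\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,\qquad\langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0,\quad\forall x\in C,\tag{2}$$
where $B_1,B_2:C\to X$ and $\mu_1,\mu_2>0$. Ceng et al. [1] combined (2) with countably many problems (1) and countably many fixed point problems. One of their aims was to weaken the geometric conditions on $X$. All of these works assume that $C$ is a sunny nonexpansive retract of $X$. This assumption is unavoidable, since solving (1) for the operators $Ax=x-u$ produces such a retraction.

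To know what is gained by enlarging the class of spaces, one must therefore know which spaces have such constraint sets. The most basic ones are bounded and have an interior point. Following Kakutani [4] and de Figueiredo and Karlovitz [5], Bruck settled the case of a smooth boundary. Beauzamy and Maurey [7] obtained related results.

**Theorem 1** (see [6]). *A real Banach space of dimension at least three is an inner product space if and only if some bounded smooth convex body in it is a nonexpansive retract.*

Smoothness makes every hyperplane 1-complemented, so that Kakutani's theorem applies. Without it, both the argument and the conclusion fail: the cube is a nonexpansive retract of $\ell_p^n$, and the unit ball is a nonexpansive retract of $c_0$. Other rigidity theorems use symmetry instead of smoothness. Randrianantoanina [8] treated almost transitive spaces with a 1-complemented hyperplane. Very recently, Wu [9] treated locally compact perturbations of the identity in asymptotically transitive spaces. Wu also derived superreflexivity, in general spaces, from a uniform condition on approximate orthogonality.

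We show that a copy of $c_0$ in the bidual is the only obstruction to an isomorphic version of Theorem 1. Our main result, Theorem 14, states that *if a nonexpansive mapping $X\to X$ has bounded range and is the identity on a ball, and if $X^{**}$ does not contain $c_0$, then $X$ is Hilbertian.* The hypothesis on $X^{**}$ holds in every reflexive space and in every space of finite cotype, such as $L_1$. It supplies no uniform geometric information. Section 3 shows that the mapping itself forces such information, in the form of superreflexivity. Section 4 constructs the inner product.

## 2. Preliminaries

"Contains $c_0$" always refers to an isomorphic copy. We write $f\otimes w$ for the operator $z\mapsto f(z)w$, and we let elements of $X^*$ act on $X^{**}$. Besides the principle of local reflexivity, we use the following known results.

**Lemma 2.**

(i) (See [10].) *If $Z$ does not contain $c_0$ and the sums $\sum_{k\in F}v_k$, over finite sets $F\subset\mathbb N$, are bounded in $Z$, then $v_k\to0$.*

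(ii) (See [10].) *If a continuous seminorm is bounded below on no closed subspace of finite codimension, then for each $\varepsilon>0$ it is at most $\varepsilon\|\cdot\|$ on some infinite-dimensional subspace.*

(iii) (See [11].) *$X^{**}$ is isometric to a 1-complemented subspace of an ultrapower of $X$. The space $X$ is superreflexive if and only if all its ultrapowers are reflexive.*

(iv) (James; see [12].) *If $X$ is not reflexive, there are $x_k\in B_X$ and $\phi_j\in B_{X^*}$ with $\phi_j(x_k)=1/2$ for $j\le k$ and $\phi_j(x_k)=0$ for $j>k$. If $X$ is superreflexive and $\theta>0$, there is a bound on the $n$ for which some $x_0,\dots,x_n\in B_X$ satisfy $\operatorname{dist}(\operatorname{conv}\{x_k:k<j\},\operatorname{conv}\{x_k:k\ge j\})\ge\theta$ for $1\le j\le n$.*

(v) (See [13].) *A space without finite cotype contains $(1+\varepsilon)$-isomorphic copies of $\ell_\infty^n$ for all $n$ and $\varepsilon>0$.*

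(vi) (See [14, 15].) *If $X$ is superreflexive, there is $\Lambda$ such that every infinite-dimensional subspace of $X^*$ contains, for every $m$, a 2-isomorphic copy of $\ell_2^m$ that is $\Lambda$-complemented in $X^*$.*

(vii) (See [16].) *Every nonempty bounded closed convex subset of a reflexive space has a strongly exposed point.*

A *$K$-truncation* of a Banach space $Z$ is a nonexpansive mapping $T:Z\to KB_Z$ that fixes every point of $B_Z$. We fix $K\ge1$ and put
$$c=\frac1{2K}.$$

**Lemma 3.** *If $X$ has a $K$-truncation, then so do its ultrapowers, its 1-complemented subspaces, and $X^{**}$.*

*Proof.* In an ultrapower, apply $T$ coordinatewise. On the range of a contractive projection $P$, use $PT$. The last assertion follows from Lemma 2(iii). □

**Lemma 4.** *Let $g\in Z^*$ and $v\in Z$ be nonzero, with $\|I-g\otimes v\|\le1$. Then $g(v)\ne0$, and the projection onto $\ker g$ along $v$ is contractive.*

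*Proof.* Put $b=g(v)$. Then $|1-b|\le1$, and the operators
$$\left(I-\tfrac12g\otimes v\right)^n=I-\tfrac12\sum_{k<n}\left(1-\tfrac b2\right)^kg\otimes v$$
are contractions. Hence $b\ne0$, and they converge to $I-b^{-1}g\otimes v$. □

**Lemma 5.** *Let $x,v_1,\dots,v_n\in Z$ and $h_1,\dots,h_n\in Z^*$ satisfy $h_k(x)\ge2$ and $\sum_{j<k}|h_k(v_j)|\le1$ for all $k$. Suppose that $I-h_k\otimes v_k$ has norm at most $1+2^{-k}$ on $\operatorname{span}\{x,v_1,\dots,v_{k-1}\}$. Then $\|\sum_{k\in F}v_k\|\le4\|x\|$ for every $F\subset\{1,\dots,n\}$.*

*Proof.* The vector $z=x-\sum_{j\in F,\,j<k}v_j$ satisfies $h_k(z)\ge1$. So $z-v_k$ lies on the segment from $z$ to $z-h_k(z)v_k$, and $\|z-v_k\|\le(1+2^{-k})\|z\|$. By induction, $\|x-\sum_Fv_k\|\le3\|x\|$. □

A *pair* on $X$ is an element $(f,w)\in B_{X^*}\times X^{**}$ such that $f(w)=1$ and $I-f\otimes w$ is a contraction on $X^{**}$. This is a bidual version of the Flinn pairs used in [8]. Note that $1\le\|w\|\le2/\|f\|$. Let $\Omega(X)$ consist of $0$ and all functionals that occur in pairs. It is a symmetric set.

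Call $X$ *admissible* if $X^{**}$ has a $K$-truncation and does not contain $c_0$. If $X$ is admissible and $(f,w)$ is a pair, then $\ker f$ is admissible, because its bidual is 1-complemented in $X^{**}$.

Finally, let $\mathcal C$ be a class of finite sequences that is closed under taking subsequences. A set is *$\mathcal C$-rich* if it contains arbitrarily long members of $\mathcal C$. If a union of two sets is rich, then one of them is rich. Hence every rich set belongs to an ultrafilter all of whose members are rich.

## 3. Nonexpansive Truncations and Their Superreflexivity Criteria

In this section we first extract linear operators from a truncation, by touching the boundary of its fixed point set from inside. We then use them to prove reflexivity and finite cotype.

**Lemma 6.** *Let $Z$ have a $K$-truncation $T$. Let $E\subset Z$ be finite-dimensional, $x_0\in E$ a unit vector, and $\varepsilon>0$. There are $f\in B_{Z^*}$ and a unit vector $w\in Z$ such that $f(x_0)\ge c$ and*
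$$\|y-f(y)w\|\le(1+\varepsilon)\|y\|,\quad\forall y\in E.$$

*Proof.* Take a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $E$ and define a norm $\rho$ on $Z$ by
$$\rho(z)^2=\inf_{e\in E}\left(\|z-e\|^2+|e|^2\right).$$
Then $\|z\|/\sqrt2\le\rho(z)\le\|z\|$, and $\rho(z+y)^2+\rho(z-y)^2\le2\rho(z)^2+2|y|^2$ for $y\in E$. A subgradient $g$ of $\rho$ at $z\ne0$ lies in $B_{Z^*}$ and satisfies $\rho(z+y)^2\ge\rho(z)^2+2\rho(z)g(y)$. Therefore
$$\rho(z-y)\le\rho(z)-g(y)+\frac{|y|^2}{\rho(z)},\quad\forall y\in E.\tag{3}$$

Let $r(t)$ be the $\rho$-distance from $tx_0$ to $Z\setminus\operatorname{Fix}(T)$. This function is Lipschitz and nonnegative, with $r(0)\ge1/\sqrt2$ and $r(K)=0$. Choose $t$ with $r'(t)\le-c$. Then $r:=r(t)>0$.

Take $u_n=tx_0+z_n\notin\operatorname{Fix}(T)$ with $\rho(z_n)\to r$. Along a subsequence, subgradients of $\rho$ at $z_n$ converge on $E$ to the restriction of some $f\in B_{Z^*}$. By (3),
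$$\limsup_n\rho(z_n-y)\le r-f(y)+\frac{|y|^2}r,\quad\forall y\in E.\tag{4}$$
In particular, $r(t+h)\le r-hf(x_0)+O(h^2)$ for both signs of $h$. Hence $f(x_0)=-r'(t)\ge c$.

Put $v_n=u_n-Tu_n$ and $w_n=v_n/\|v_n\|$. The open $\rho$-ball of radius $r$ about $tx_0$ consists of fixed points, so $v_n\to0$. Let $y\in E$ with $f(y)>0$, and let $0<\theta<1$. Fix a small $h>0$. By (4), for large $n$ the point $u_n-p$ is fixed whenever $p=hy-\tau w_n$ and $0\le\tau\le\theta hf(y)$. For such $p$,
$$\|p-v_n\|=\|Tu_n-T(u_n-p)\|\le\|p\|.$$
Repeated use of this inequality gives $\|hy-\theta hf(y)w_n\|\le h\|y\|+\|v_n\|$. Letting $n\to\infty$ and then $\theta\to1$, we obtain $\limsup_n\|y-f(y)w_n\|\le\|y\|$. By symmetry this holds for all $y\in E$. Since the unit sphere of $E$ is compact, $w=w_n$ works for large $n$. □

**Lemma 7.** *If $X$ is admissible, then $\Omega(X)$ is weak\* compact and $\max_{f\in\Omega(X)}f(x)\ge c\|x\|$ for all $x\in X$.*

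*Proof.* We claim that a nonzero $f\in B_{X^*}$ belongs to $\Omega(X)$ if there is a bounded net $(w_\alpha)$ in $X^{**}$ with $\|w_\alpha\|\ge1$ and
$$\limsup_\alpha\|y-f(y)w_\alpha\|\le\|y\|,\quad\forall y\in X.$$
We may assume that $w_\alpha\to w$ weak\*. Then $I-f\otimes w$ is contractive on $X$, and hence on $X^{**}$ by Goldstine's theorem. If $w\ne0$, Lemma 4 proves the claim.

Suppose that $w=0$, and take $x\in X$ with $f(x)=2$. By local reflexivity we can successively choose $v_k\in X$ such that $\|v_k\|\ge1/2$, $|f(v_k)|\le2^{-k}$, and $I-f\otimes v_k$ has norm at most $1+2^{-k}$ on $\operatorname{span}\{x,v_1,\dots,v_{k-1}\}$. This contradicts Lemmas 5 and 2(i).

The claim applies to every nonzero weak\* limit of members of $\Omega(X)$, which gives compactness. Now let $x_0\in X$ be a unit vector. Apply Lemma 6 with $Z=X^{**}$, letting $E$ increase through the finite-dimensional subspaces of $X$ and $\varepsilon\to0$. The claim applies to any weak\* cluster point $f\in B_{X^*}$ of the resulting functionals, and $f(x_0)\ge c$. □

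**Theorem 8.** *If $X$ has a $K$-truncation and $X^{**}$ does not contain $c_0$, then $X$ is reflexive.*

*Proof.* Every separable subspace lies in a separable closed subspace invariant under the truncation. We may therefore assume that $X$ is separable. It is admissible by Lemma 3. When all the limits exist, we call
$$\Delta=\lim_j\lim_kf_j(x_k)-\lim_k\lim_jf_j(x_k)$$
the *gap* of $(f_j)$ against $(x_k)$. Put $s=c/13$.

*Step 1. Let $Y$ be separable and admissible, and let $(\phi_j)\subset B_{Y^*}$ have gap $1/2$ against a bounded sequence $(x_k)\subset Y$. Then some sequence in $\Omega=\Omega(Y)$ has gap at least $s$ against a subsequence of $(x_k)$.*

This is a quantitative double limit argument of the kind found in [17]. Suppose the assertion fails. The space $\Omega$ is compact and metrizable. We may assume that $u(f)=\lim_kf(x_k)$ exists on a countable dense set $\Omega_0$. If $f_j\in\Omega_0$ and $f_j\to f$, then, by the symmetry of $\Omega$, every limit point of $(u(f_j))$ is within $s$ of every limit point of $(f(x_k))$.

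Fix a limit point $t_f$ of $(f(x_k))$. There is an open neighborhood $V_f$ of $f$ with $|u-t_f|\le2s$ on $V_f\cap\Omega_0$. Hence $\limsup_k|g(x_k)-t_f|\le3s$ for all $g\in V_f$. A partition of unity gives $u_0\in C(\Omega)$ with
$$\limsup_k|g(x_k)-u_0(g)|\le3s,\quad\forall g\in\Omega.$$
By Lemma 7 and the Hahn–Banach theorem, $c\phi_j$ is represented by a signed measure $\nu_j$ on $\Omega$ of norm at most one. We may assume that $\nu_j\to\nu$ weak\*. By Fatou's lemma, both iterated limits of $c\phi_j(x_k)$ are within $3s$ of $\int u_0\,d\nu$. Thus $c/2\le6s$, which is false.

*Step 2. Let $(f_j,w_j)$ be pairs on an admissible space $Y$, and let $(f_j)$ have gap $\Delta>0$ against a bounded sequence $(x_k)\subset Y$. Then $(w_j)$ has a norm convergent subsequence.*

For a fixed large $l$ and all large $j$,
$$\lim_kf_j(x_k-x_l)>\Delta/2.\tag{5}$$
Discard the other $j$. Then $\|f_j\|$ is bounded below, so $(w_j)$ is bounded. Along a free ultrafilter $\mathcal V$, let $w_j\to w$ weak\* in $Y^{**}$ and $f_j\to g$ pointwise on $Y^{**}$. The operator $I-g\otimes w$ is a contraction on $Y^{**}$.

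Suppose that $w=0$. Pass to a subsequence with $|f_i(w_j)|\le2^{-j}$ for $i<j$. For each $n$, Lemma 5 applies to the pairs in the order $n,n-1,\dots,1$, with $x=4(x_k-x_l)/\Delta$ and $k$ large. This contradicts Lemma 2(i), since $\|w_j\|\ge1$.

Hence $w\ne0$. Let $P$ be the contractive projection onto $\ker g$ along $w$ given by Lemma 4, or let $P=I$ if $g=0$. In either case,
$$\lim_{j\to\mathcal V}\lim_kf_j(Px_k)=\Delta.$$
Put $v_j=Pw_j$. On $\ker g$, the operator $I-f_j\otimes v_j=P(I-f_j\otimes w_j)$ is a contraction. Suppose that $\lim_{\mathcal V}\|v_j\|>0$. Since $g(v_i)=0$, there is a subsequence on which $\|v_j\|$ is bounded below, $\lim_kf_j(Px_k)>\Delta/2$, and $|f_j(v_i)|\le2^{-i}$ for $i<j$. Lemma 5, now in increasing order and with $x=4Px_k/\Delta$, again contradicts Lemma 2(i). Thus $\lim_{\mathcal V}\|v_j\|=0$. As $w_j-v_j\in\mathbb Rw$, the assertion follows.

*Step 3. Construction of a copy of $c_0$.*

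Suppose that $X$ is not reflexive. Take $x_k,\phi_j$ from Lemma 2(iv), passing to a subsequence of $(\phi_j)$ that converges weak\*. Their gap is $1/2$. We construct admissible spaces $X=Y_0\supset Y_1\supset\cdots$, each a hyperplane in the preceding one.

Given $Y_{r-1}$, let $\pi_{r-1}$ be any bounded projection of $X$ onto it. Pass to a subsequence on which $x_k-\pi_{r-1}x_k$ converges in norm. The gap of $(\phi_j)$ against $(\pi_{r-1}x_k)$ is still $1/2$. Steps 1 and 2 give a further subsequence, and pairs $(f_{r,j},w_{r,j})$ on $Y_{r-1}$, such that $(f_{r,j})_j$ has gap at least $s$ against $(\pi_{r-1}x_k)$ and $\|w_{r,j}-w_{r,1}\|\le2^{-r}$. Put
$$v_r=w_{r,1},\qquad Y_r=\ker f_{r,1}.$$
By diagonalization, one subsequence of $(x_k)$ serves for every $r$.

Let $g_r$ be a pointwise cluster point of $(f_{r,j})_j$ on $Y_{r-1}^{**}$, and put $P_r=I-g_r\otimes v_r$. On $Y_{r-1}^{**}$, both $P_r$ and $I-f_{r,j}\otimes v_r$ have norm at most $1+2^{-r}$. For $z\in Y_r^{**}$ we have $(I-f_{r,1}\otimes v_r)P_rz=z$, so $\|P_rz\|\ge\|z\|$. Consequently, the vectors $\tilde v_r=P_1\cdots P_{r-1}v_r$ have norm at least one.

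Fix $n$. Choose $l$ large, then suitable large indices $j_1,\dots,j_n$, and finally $k$ large. Put $x=\pi_n(x_k-x_l)$ and $h_r=f_{r,j_r}-g_r$. The first choice makes $x$ close to $\pi_{r-1}(x_k-x_l)$ for every $r\le n$. The second makes $h_r$ small on $\pi_{r-1}x_l,v_{r+1},\dots,v_n$. The third brings $h_r(\pi_{r-1}x_k)$ close to the gap. We can thus arrange that
$$\|x\|\le3,\qquad h_r(x)\ge\frac s2,\qquad|h_r(z)|\le\frac s{48}\|z\|\quad\text{on }\operatorname{span}\{v_{r+1},\dots,v_n\}.$$

For arbitrary $t_r\in\{0,s/4\}$, define $z_n=x$ and $z_{r-1}=P_rz_r-t_rv_r$. If $\|z_r\|\le9$, then $h_r(z_r)\ge s/4$. In that case $z_{r-1}$ lies on the segment from $P_rz_r$ to $(I-f_{r,j_r}\otimes v_r)z_r$, so $\|z_{r-1}\|\le(1+2^{-r})\|z_r\|$. By induction, all $z_r$ have norm at most $9$. Since
$$z_0=P_1\cdots P_nx-\sum_{r\le n}t_r\tilde v_r,$$
we get $\|\sum_F\tilde v_r\|\le72/s$ for every finite $F$. This contradicts Lemma 2(i) in $X^{**}$. □

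Let $X$ now be reflexive and admissible. A *reduction* of $X$ is a subspace $Y_n$ reached by a chain $X=Y_0\supset\cdots\supset Y_n$, where $Y_r=\ker g_r$ for a pair $(g_r,e_r)$ on $Y_{r-1}$. It is admissible, and it comes with the contractive projection
$$\pi_n=(I-g_n\otimes e_n)\cdots(I-g_1\otimes e_1):X\longrightarrow Y_n.$$
We have $\pi_ne_r=0$ for $r\le n$, and $\pi_j\pi_k=\pi_{\max(j,k)}$.

**Theorem 9.** *A reflexive Banach space $X$ with a $K$-truncation has finite cotype.*

*Proof.* Suppose not. For a finite sequence $t=(y_1,\dots,y_m)$ of unit vectors and $\xi\in X^*$, put
$$\xi[t]=\sum_i|\xi(y_i)|,\qquad\|t\|=\max_\pm\Big\|\sum_i\pm y_i\Big\|=\max_{\xi\in B_{X^*}}\xi[t].$$
Concatenation is written $tu$. Call $t$ a *cube* if $\|t\|\le2$. By Lemma 2(v), there is an ultrafilter $\mathcal U$ on the unit sphere each of whose members contains arbitrarily long cubes. It converges weakly to zero, because a set $\{y:|\xi(y)|\ge\varepsilon\}$ contains no long cubes. "Almost all $y$" refers to $\mathcal U$.

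Fix an integer $N\ge100/c$ and put $M=8N/c$. By Lemma 2(i), the tree $\mathcal A=\{t:\|t\|\le M\}$ has no infinite branch. A *leaf* is a sequence $ty\notin\mathcal A$ with $t\in\mathcal A$. We define ultrafilters $\mathcal U_t$ on the set of leaves by well-founded recursion. If $t$ is a leaf, $\mathcal U_t$ is principal at $t$. If $t\in\mathcal A$, then
$$G\in\mathcal U_t\iff G\in\mathcal U_{ty}\text{ for almost all }y.$$
Thus $\mathcal U_t$ is carried by the leaves $b=tu$, and $\lim_{\mathcal U_t}=\lim_{y\to\mathcal U}\lim_{\mathcal U_{ty}}$. By induction on the tree,
$$\lim_{tu\to\mathcal U_t}\xi[u]=0,\quad\forall\xi\in X^*.\tag{6}$$

*Step 1. There is $M'$ with the following property. For any $n$, any $t_1,\dots,t_n\in\mathcal A$, and any $G_i\in\mathcal U_{t_i}$, there are leaves $t_iu_i\in G_i$ with $\|u_1\cdots u_n\|\le M'$.*

We use an ordinal rank in the manner of Bourgain [18]. Put $o(t)=0$ for $t\notin\mathcal A$. For $t\in\mathcal A$, let $o(t)$ be the least ordinal $\gamma$ such that $o(ty)<\gamma$ for almost all $y$. Then $o(t)>0$ on $\mathcal A$, and
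$$\gamma<o(t)\ \Longrightarrow\ o(ty)\ge\gamma\text{ for almost all }y.\tag{7}$$
Since $\|u\|\le\|tu\|$, induction on $u$ gives $o(tu)\le o(u)$. In particular, $o(t)\le o(\emptyset)$. Choose an ordinal $\kappa=\omega^\beta$ and an integer $p$ with $\kappa\le o(\emptyset)<\kappa p$.

We extend the $n$ sequences one vector at a time. If the $i$th sequence is currently $t\in\mathcal A$, call $y$ *allowed* for it when $o(ty)<o(t)$ and $G_i\in\mathcal U_{ty}$. Almost all $y$ are allowed. There are rounds $l=p-1,\dots,0$, and round $l$ begins with all ranks below $\kappa(l+1)$.

During round $l$, let $\Gamma$ be the natural sum of the ordinals $\gamma_i$, taken over the sequences whose current rank has the form $\kappa l+\gamma_i$. Natural sums are strictly monotone, and a finite natural sum of ordinals below $\kappa$ is below $\kappa$. While $\Gamma>0$, extend a sequence with $\gamma_i>0$ by an allowed vector. This strictly decreases $\Gamma$.

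Let $v$ list the vectors used so far in this round. Initially $o(v)=o(\emptyset)>\Gamma$, and by (7) each new vector can be chosen so that $o(v)>\Gamma$ persists. After finitely many extensions, $\Gamma=0$ and $\|v\|\le M$.

If $l\ge1$, finish the round by extending each sequence of rank $\kappa l$ by one allowed vector. These vectors can be chosen to form a cube, since the intersection of the allowed sets belongs to $\mathcal U$. All ranks are now below $\kappa l$.

After round $0$, the $i$th sequence is a leaf in $G_i$. Hence $M'=p(M+2)$ works.

*Step 2. Choice of a reduction.*

For a functional $f$ on a reduction $Y$ with projection $\pi$, write $f[u]$ for $(f\circ\pi)[u]$. A *link* in $Y$ consists of a node $t\in\mathcal A$ and pairs $(f_b,w_b)$ on $Y$, defined for $\mathcal U_t$-almost all leaves $b=tu$, such that
$$\bar f=\lim_{\mathcal U_t}f_b\ne0,\qquad\lim_{\mathcal U_t}f_b[u]\ge1,\qquad\|\bar w\|\ge\frac1N,\quad\text{where }\bar w=\lim_{\mathcal U_t}w_b.$$
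The limits of vectors and functionals are weak limits. The first condition makes the $w_b$ bounded on a member of $\mathcal U_t$. *We claim that some reduction has no link.*

Suppose otherwise. For a link, $I-\bar f\otimes\bar w$ is a contraction. By Lemma 4 we obtain reductions $X=Y_0\supset Y_1\supset\cdots$ and a link in each $Y_{r-1}$, with node $t_r$ and limits $\bar f_r,\bar w_r$, such that $Y_r=\ker\bar f_r$ and $\pi_n\bar w_r=0$ for $r\le n$. Let $C_r$ bound the vectors $w_b$ of the $r$th link.

Fix $n$, sets $G_r\in\mathcal U_{t_r}$ for $r\le n$, and $\varepsilon>0$ with $2\varepsilon\sum_{r\le n}C_r\le1$. The operators $\pi_n-\pi_{r-1}$ have finite rank. By (6), we may shrink $G_r$ so that the $r$th link is defined on it and satisfies $(f_b\circ\pi_n)[u]\ge1/2$ there.

Apply Step 1 to $d$ copies of each $(t_r,G_r)$. For each $r$, select one of the $d$ resulting leaves uniformly and independently. Denote it by $t_ru_r$ and its pair by $(f_r,w_r)$. For $r\ne r'$, the expectation of $(f_r\circ\pi_n)[u_{r'}]$ is at most $M'/d$. So, for large $d$, some selection satisfies
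$$\sum_{r\ne r'}(f_r\circ\pi_n)[u_{r'}]\le\varepsilon.$$

Let $y_r$ be the image under $\pi_n$ of a signed sum of the terms of $u_r$, with signs chosen so that $f_r(y_r)\ge1/2$. For $F\subset\{1,\dots,n\}$, put $y=\sum_{r\in F}y_r/f_r(y_r)$. Then
$$\|y\|\le2M',\qquad|f_r(y)-\mathbf 1_F(r)|\le2\varepsilon.$$
With $S_r=I-f_r\otimes w_r$ and $\tilde w_r=S_1\cdots S_{r-1}w_r$, telescoping gives
$$y-S_1\cdots S_ny=\sum_{r\le n}f_r(y)\tilde w_r.$$
Therefore $\|\sum_F\tilde w_r\|\le4M'+1$.

Now let $n$ increase and let the sets $G_r$ decrease through $\mathcal U_{t_r}$. Then $w_r\to\bar w_r$ weakly. Moreover, $\tilde w_r-w_r$ is a combination of $w_1,\dots,w_{r-1}$ with coefficients bounded in terms of $C_1,\dots,C_r$. Along a subnet, each $\tilde w_r$ therefore converges weakly to some
$$v_r\in\bar w_r+\operatorname{span}\{\bar w_1,\dots,\bar w_{r-1}\}.$$
The finite sums of the $v_r$ are bounded by $4M'+1$, while $\|v_r\|\ge\|\pi_{r-1}v_r\|=\|\bar w_r\|\ge1/N$. This contradicts Lemma 2(i) and proves the claim.

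*Step 3. A stopping argument.*

Let $Y$ be a reduction without links, with projection $\pi$. For each leaf $b$, choose $f_b\in\Omega(Y)$ maximizing $f_b[b]$. For $t$ in $\mathcal A$ or a leaf, put
$$f_t=\lim_{\mathcal U_t}f_b\in\Omega(Y),\qquad m(t)=\lim_{b=tu\to\mathcal U_t}f_b[u].$$
Whenever $f_t\ne0$, choose $w_t$ so that $(f_t,w_t)$ is a pair. Every leaf has $\|b\|>M$, and $I-\pi$ has finite rank. Hence (6) and Lemma 7 give $m(\emptyset)\ge cM=8N$. Also, $m$ vanishes on leaves, and for $t\in\mathcal A$,
$$f_t=\lim_{y\to\mathcal U}f_{ty},\qquad m(t)=\lim_{y\to\mathcal U}\big(f_{ty}[y]+m(ty)\big).\tag{8}$$

Fix $\lambda\ge0$. For a leaf $b$ extending $t$, let $\tau=\tau(b)=tv$ be the first sequence between $t$ and $b$ with $m(\tau)\le\lambda$. Then
$$\lim_{\mathcal U_t}f_\tau=f_t,\qquad\lim_{\mathcal U_t}\big(f_\tau[v]+m(\tau)\big)=m(t).\tag{9}$$
Indeed, these identities are trivial if $m(t)\le\lambda$. Otherwise they follow from (8) by induction on the tree. If $m(t)>\lambda$, then (8) also gives $m(ty)>\lambda-1$ for almost all $y$. The same induction then yields
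$$m(\tau)>\lambda-1\text{ for }\mathcal U_t\text{-almost all }b,\qquad\lim_{\mathcal U_t}f_\tau[v]\ge m(t)-\lambda.\tag{10}$$

First take $t=\emptyset$ and $\lambda=4N$. We obtain $t_0\in\mathcal A$ with $m(t_0)>4N-1$ and $f_{t_0}[t_0]>4N-1$. Thus $\|f_{t_0}\|\ge(4N-1)/M\ge c/4$. Choose $x\in Y$ with $f_{t_0}(x)=3$ and $\|x\|\le12/c$.

Next we construct $t_1,\dots,t_N$. Writing $h_k=f_{t_k}$ and $e_k=w_{t_k}$, we require
$$m(t_k)>4N-1-2k,\qquad h_k(x)>2,$$
$$h_k(e_j)>\tfrac12\quad(j\le k),\qquad|h_j(e_k)|<\tfrac1N\quad(j<k).$$
Given $t_k$, use $t=t_k$ and $\lambda=m(t_k)-1$. By (9) and (10), the pairs $(f_\tau,w_\tau)$ satisfy the first two conditions for a link. Hence $\|\lim_{\mathcal U_{t_k}}w_\tau\|<1/N$. Since $f_\tau\to h_k$ weakly, $t_{k+1}=\tau(b)$ meets all the requirements for $\mathcal U_{t_k}$-almost all $b$.

Finally, apply Lemma 5 in the order $N,N-1,\dots,1$. It gives
$$\frac N2<h_N\Big(\sum_{k=1}^Ne_k\Big)\le4\|x\|\le\frac{48}c,$$
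contrary to $N\ge100/c$. □

**Corollary 10.** *If $X$ has a $K$-truncation and $X^{**}$ does not contain $c_0$, then $X$ is superreflexive.*

*Proof.* By Theorems 8 and 9, $X$ has finite cotype. Cotype passes to ultrapowers and biduals, and $c_0$ has no finite cotype. By Lemma 3, Theorem 8 therefore applies to every ultrapower of $X$. Now use Lemma 2(iii). □

## 4. Nonexpansive Truncations and Their Hilbert Space Criteria

In this section we construct an equivalent inner product and return to problems (1) and (2). Let $\mathcal S_L(X)$ be the set of linear contractions $S$ on $X$ with $\operatorname{rank}(I-S)\le L$. Note that $\mathcal S_L\mathcal S_{L'}\subset\mathcal S_{L+L'}$. A semigroup $\mathcal S$ of linear contractions is *$L$-halving* if for each $x$ there is $S\in\mathcal S\cap\mathcal S_L(X)$ with $\|Sx\|\le\|x\|/2$.

**Lemma 11.** *If $X$ is superreflexive and has a $K$-truncation, then $\bigcup_l\mathcal S_l(X)$ is $L$-halving for some $L$.*

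*Proof.* Let $\|x\|=1$. We construct reductions $Y_j$ with projections $\pi_j\in\mathcal S_j(X)$, and put $x_j=\pi_jx$. As long as $\|x_{j-1}\|>1/2$, Lemma 7 gives a pair on $Y_{j-1}$ whose functional $f_j$ satisfies $f_j(x_{j-1})\ge c/2$. Put $Y_j=\ker f_j$. The functional $f_j\circ\pi_{j-1}\in B_{X^*}$ is at least $c/2$ at $x_k$ for $k<j$, and it vanishes at $x_k$ for $k\ge j$. By Lemma 2(iv), the number of steps is bounded independently of $x$. □

**Lemma 12.** *An $L$-halving semigroup $\mathcal S$ on a reflexive space has no infinite strictly decreasing sequence of closed invariant subspaces.*

*Proof.* Suppose that $(W_n)$ is such a sequence. The induced semigroup on the quotient by $\bigcap W_n$ is again $L$-halving, so we may assume that $\bigcap W_n=\{0\}$. Then every bounded sequence with $z_n\in W_n$ is weakly null.

We claim that for $y\in W_m$ and $\varepsilon>0$ there is $n>m$ such that
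$$S\in\mathcal S\cap\mathcal S_L,\quad(I-S)W_m\subset W_n\quad\Longrightarrow\quad\|y-Sy\|\le\varepsilon.\tag{11}$$
Otherwise, choose a counterexample $S_n$ for each $n$. For a free ultrafilter $\mathcal V$, consider the seminorm $\sigma(z)=\lim_{\mathcal V}\|z-S_nz\|$ on $W_m$. Every $(L+1)$-dimensional subspace contains a unit vector in each $\ker(I-S_n)$, and hence one in $\ker\sigma$. So $\ker\sigma$ has finite codimension and $\sigma$ is weakly continuous. There is therefore $n_0\ge m$ with $\sigma(z)\le\varepsilon/2$ whenever $z\in W_{n_0}$ and $\|z\|\le2\|y\|$.

The set $D=\{z\in y+W_{n_0}:\|z\|\le\|y\|\}$ is invariant under $S_n$ for $n\ge n_0$. For every $z\in D$ we have $S_nz\to z$ weakly, while $\sigma(z)\ge\varepsilon/2$. This is impossible at a strongly exposed point of $D$, which exists by Lemma 2(vii). The claim follows.

After passing to a subsequence of $(W_n)$, we have unit vectors $y_j\in W_j$ satisfying (11) with $m=j$, $n=j+1$, and $\varepsilon=2^{-j}$. For $S\in\mathcal S\cap\mathcal S_L$, the inclusion $(I-S)W_j\subset W_{j+1}$ fails for at most $L$ indices, because vectors from distinct sets $W_j\setminus W_{j+1}$ are linearly independent. Hence $\|(I-S)\sum_Fy_j\|\le2L+1$ for every finite $F$. The halving property gives $\|\sum_Fy_j\|\le4L+2$, contrary to Lemma 2(i). □

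Call an ultrafilter on $B_X$ *Euclidean* if each of its members contains, for every $m$, vectors $y_1,\dots,y_m$ with
$$\Big\|\sum_ka_ky_k\Big\|^2\le\sum_ka_k^2,\quad\forall a\in\mathbb R^m.\tag{12}$$
The next lemma is the source of the quadratic forms. Its trace computation is the usual one for a Gramian satisfying a Lyapunov equation.

**Lemma 13.** *Let $X$ be superreflexive, let $\mathcal U$ be a Euclidean ultrafilter, and let $L\ge1$. Put*
$$p(\xi)=\lim_{y\to\mathcal U}\ \sup_{S\in\mathcal S_L(X)}|\xi(Sy)|,\quad\xi\in X^*.$$
*There is a quadratic form $q$ on $X^*$ with $0\le q\le\|\cdot\|^2$ and $p^2\le4Lq$.*

*Proof.* The quadratic forms with $0\le q\le\|\cdot\|^2$ make up a convex, pointwise compact set. By separation in $\mathbb R^n$ and compactness, it suffices to prove the following. Given $\xi_1,\dots,\xi_n$ with $p(\xi_i)=1$, and positive weights $\nu_i$ with sum one, some such form satisfies
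$$\sum_i\nu_iq(\xi_i)\ge\frac1{4L}.\tag{13}$$

For each $m$, choose vectors satisfying (12) at which the $n$ suprema defining the $p(\xi_i)$ exceed $1-1/m$. Pass to an ultrapower $\hat X$, which is reflexive, and regard $X^*$ as a subspace of $\hat X^*$. We obtain an infinite sequence $(y_k)$ satisfying (12), and operators $S_{i,k}\in\mathcal S_L(\hat X)$ with $|\xi_i(S_{i,k}y_k)|\ge1$. Along a free ultrafilter in $k$, let $S_{i,k}\to S_i$ in the weak operator topology and $S_{i,k}y_k\to v_i$ weakly. Then $S_i\in\mathcal S_L(\hat X)$ and $|\xi_i(v_i)|\ge1$.

For any indices $i_1,\dots,i_m$, we claim that
$$\Big\|\sum_{t=1}^ma_tS_{i_1}\cdots S_{i_{t-1}}v_{i_t}\Big\|^2\le\sum_{t=1}^ma_t^2.\tag{14}$$
Start from $S_{i_1,k_1}\cdots S_{i_m,k_m}\sum_ta_ty_{k_t}$ with $k_1<\cdots<k_m$, and take weak limits in the order $k_m,\dots,k_1$. At each stage, $S_{i,k}(z+ay_k)\to S_iz+av_i$. Moreover, $\|S_iy_k-y_k\|\to0$, because $(y_k)$ is weakly null and $I-S_i$ has finite rank. The iterated limit is therefore the vector in (14), and the bound follows from (12).

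Let $V$ be the span of all vectors $S_{i_1}\cdots S_{i_{t-1}}v_{i_t}$. It is invariant under the $S_i$. It is finite-dimensional, since it lies in the span of the $v_i$ and the ranges of the operators $R_i=I-S_i$. Choose $i_1,i_2,\dots$ independently with distribution $(\nu_i)$ and define
$$q(\xi)=\mathbb E\sum_{t\ge1}\xi(S_{i_1}\cdots S_{i_{t-1}}v_{i_t})^2,\quad\xi\in V^*.$$
This form is positive definite, and $q\le\|\cdot\|^2$ by (14). Conditioning on $i_1$ gives
$$q(\xi)=\sum_i\nu_i\big(\xi(v_i)^2+q(\xi-\xi R_i)\big).$$
Writing $q(\cdot,\cdot)$ for the associated inner product, we deduce
$$\sum_i\nu_i\xi(v_i)^2\le2\sum_i\nu_iq(\xi R_i,\xi).$$
Sum this over a $q$-orthonormal basis of $V^*$, and let $|\cdot|$ be the norm on $V$ dual to $q^{1/2}$. Each $R_i$ has rank at most $L$ and eigenvalues of modulus at most $2$. Hence
$$\sum_i\nu_i|v_i|^2\le2\sum_i\nu_i\operatorname{tr}(R_i|_V)\le4L.$$
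By the Cauchy–Schwarz inequality,
$$1\le\Big(\sum_i\nu_i|\xi_i(v_i)|\Big)^2\le4L\sum_i\nu_iq(\xi_i|_V).$$
Thus the form $\xi\mapsto q(\xi|_V)$ satisfies (13). □

**Theorem 14.** *Let $X$ be a real Banach space such that $X^{**}$ does not contain $c_0$. Suppose that some nonexpansive mapping $X\to X$ has bounded range and is the identity on a ball. Then $X$ is Hilbertian. In particular, such a space $X$ is Hilbertian if it has a bounded nonexpansive retract with nonempty interior.*

*Proof.* After a translation and a dilation, the mapping is a $K$-truncation for some $K$. By Corollary 10, $X$ is superreflexive. Take $L$ from Lemma 11, and suppose that $X$ is not Hilbertian.

First we show that there is $\Lambda'$ such that, for every $n$, there are $y_1,\dots,y_n\in B_X$ and $\phi_1,\dots,\phi_n\in\Lambda'B_{X^*}$ with
$$\phi_j(y_j)=1,\qquad|\phi_j(Sy_k)|<\frac1n\quad(j<k,\ S\in\mathcal S_n(X)).\tag{15}$$
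We construct Euclidean ultrafilters $\mathcal U_n,\dots,\mathcal U_1$ in this order. Let $p_k$ be the seminorm of Lemma 13 for $\mathcal U_k$ and rank bound $n$.

Suppose that $\mathcal U_k$ has been chosen for $k>j$. By Lemma 13, there is a continuous nonnegative quadratic form $q$ on $X^*$ with $p_k^2\le q$ for all these $k$. Since $X^*$ is not Hilbertian, $q^{1/2}$ is bounded below on no closed subspace of finite codimension. By Lemma 2(ii), it is as small as we wish on the unit ball of some infinite-dimensional subspace $\Phi$.

By Lemma 2(vi), $\Phi$ contains uniformly complemented Euclidean subspaces of every dimension. Composing their coordinate functionals with the projections gives elements of $X^{**}=X$. After normalization, we see that for a constant $\Lambda'$ depending only on $X$, the set
$$G_j=\Big\{y\in B_X:\ \phi(y)=1\text{ for some }\phi\in\Lambda'B_{X^*}\text{ with }p_k(\phi)<\tfrac1n\text{ for all }k>j\Big\}$$
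contains arbitrarily long sequences satisfying (12). Let $\mathcal U_j$ be a Euclidean ultrafilter containing $G_j$.

Now choose $y_1\in G_1,\dots,y_n\in G_n$ in increasing order, each with a corresponding functional $\phi_j$. When $y_k$ is chosen, the inequalities in (15) hold on a member of $\mathcal U_k$, because $p_k(\phi_j)<1/n$ for $j<k$. This proves (15).

Finally, pass to an ultrapower $\hat X$ along $n$. Let $\mathcal S$ consist of the operators induced by sequences that lie in a single $\mathcal S_l(X)$. This semigroup contains $I$, and it is $L$-halving by Lemma 11. From (15) we obtain $y_j\in\hat X$ and $\phi_j\in\hat X^*$, for $j\in\mathbb N$, with $\phi_j(y_j)=1$ and $\phi_j(Sy_k)=0$ for $j<k$ and $S\in\mathcal S$. The invariant subspaces
$$W_j=\overline{\operatorname{span}}\{Sy_k:k\ge j,\ S\in\mathcal S\}$$
decrease strictly, since $\phi_j$ vanishes on $W_{j+1}$ but not on $W_j$. This contradicts Lemma 12. □

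**Corollary 15.** *Let $X$ be a smooth Banach space that is not Hilbertian and whose bidual does not contain $c_0$. Let $C\subset X$ be bounded, closed, and convex, with nonempty interior. There is $u\in X$ such that (1) has no solution for $Ax=x-u$, and (2) has no solution for $B_1=A$ and $B_2=0$.*

*Proof.* Suppose that (1) has a solution $\Pi u$ for every $u$. Adding the inequalities for $u$ and $v$ gives
$$\|\Pi u-\Pi v\|^2\le\langle u-v,J(\Pi u-\Pi v)\rangle.$$
For $u\in C$, taking $x=u$ in (1) gives $\Pi u=u$. So $\Pi$ is a nonexpansive retraction onto $C$, contrary to Theorem 14. If $B_2=0$, the second inequality of (2), with $x=x^*$, forces $y^*=x^*$. The first inequality then becomes (1). □

**Corollary 16.** *Let $X$ be reflexive, strictly convex, and not Hilbertian, and let $C$ be a closed convex nonexpansive retract of $X$. The common fixed point set of any countable family of nonexpansive self-mappings of $C$ is unbounded or has empty interior in $X$.*

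*Proof.* By Bruck [19, 20], this set, if nonempty, is a nonexpansive retract of $C$. It is then a nonexpansive retract of $X$, and Theorem 14 applies. □

**Remark 17.** We compare these results with earlier work and record their limits.

(i) Theorem 14 removes the smoothness and convexity of the retract from Theorem 1, and it needs no transitivity of the kind used in [8, 9]. Its conclusion cannot be isometric: $B_{\ell_2}\times B_{\ell_2}$ is a nonexpansive retract of $\ell_2\oplus_p\ell_2$.

(ii) The convergence theorems of [1–3] apply to a bounded constraint set with nonempty interior only when the space is Hilbertian. By Corollary 15, weakening uniform convexity to reflexivity cannot change this, whatever algorithm is used. The operator in that corollary is strongly accretive and inverse strongly accretive.

(iii) The exceptional case is necessary. Truncating coordinates to $[-1,1]$ retracts $c_0$ nonexpansively onto its usual unit ball. This remains true for the strictly convex equivalent norm $\|x\|_\infty+(\sum_k2^{-k}x_k^2)^{1/2}$.

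(iv) Both conditions on the retract are necessary. Coordinate half-spaces of $\ell_p$ are nonexpansive retracts with nonempty interior, and order intervals of $L_p$ are bounded nonexpansive retracts.

(v) We do not know whether $X^{**}$ can be replaced by $X$ in Theorem 14. The proof also gives no bound for the Banach–Mazur distance from $X$ to a Hilbert space.
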